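# SELF-NORMALIZED KHINTCHINE INEQUALITIES FOR SYMMETRIC STATISTICS

Claude

*Autonomous unpublished manuscript*

Ibragimov and Sharakhmetov [1] showed that, for a degenerate kernel $Y$ and $p\ge2$, the $p$-th absolute moments of

$$T_n=\sum_{1\le i_1<\dots<i_m\le n}Y(X_{i_1},\dots,X_{i_m})\quad\text{and}\quad S_n=\Big(\sum_{1\le i_1<\dots<i_m\le n}Y^2(X_{i_1},\dots,X_{i_m})\Big)^{1/2}$$

are comparable. We ask what remains of this Khintchine inequality for the random quotient $T_n/S_n$.

Two cases are classical. For $m=1$ and a centered kernel of finite variance, the quotient is subgaussian uniformly in $n$, by a theorem of Giné, Götze and Mason [2]. If $T_n$ is conditionally a Rademacher chaos, all moments of the quotient are bounded by Bonami's inequality [3]. For general kernels of order $m\ge2$ we have not found the question in the literature. The exponential bounds of [4], [5], [6] use deterministic norms or tails of the kernel. The self-normalized theorems of [7], [8] use other normalizers and impose structural conditions on the kernel.

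The answer has two parts. For degenerate kernels with a finite $p$-th moment and $m\ge2$, the moments of $T_n/S_n$ are in general bounded only up to a critical order, which we determine exactly. On the other hand, for every kernel, with no integrability assumption, $S_n$ alone gives an exponential bound once a suitable statistic of order $m-1$ is subtracted from $T_n$.

Let $X_1,X_2,\dots$ be independent identically distributed random elements of a measurable space $\mathcal X$. A *kernel of order* $m$ is a measurable symmetric function $Y:\mathcal X^m\to\mathbb R$. Kernels of order $0$ are constants. Write $[n]=\{1,\dots,n\}$, $X_I=(X_i)_{i\in I}$, $Y_I=Y(X_I)$ and

$$T_n(Y)=\sum_{I\subset[n],\,|I|=m}Y_I,\qquad S_n(Y)=T_n(Y^2)^{1/2},\qquad E_kY(x)=EY(x,X_{k+1},\dots,X_m),\quad x\in\mathcal X^k.$$

As in [1], $G(p)$ is the class of kernels with $E|Y|^p<\infty$ and $E_{m-1}Y=0$ a.s. We put $0/0=0$. The letters $B(m)$ denote constants depending only on $m$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the orders and moment exponents involved.

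**Theorem 1.** *Let $m\ge2$, $p\ge2$ and*

$$q=p+\frac{m(p-2)}{m-1}.$$

*Then every kernel $Y\in G(p)$ of order $m$ satisfies*

$$\sup_{n\ge m}E|T_n/S_n|^q<\infty.\tag{1}$$

*If $X_1$ is uniform on $[0,1]$, there is a kernel $Y\in G(p)$ of order $m$ for which (1) fails with every exponent larger than $q$.*

**Theorem 2.** *Let $Y$ be any kernel of order $m\ge1$, and let $n\ge m$, $y\ge1$. There is a kernel $Z$ of order $m-1$, depending only on $Y$, $n$, $y$ and the law of $X_1$, such that*

$$P\big(|T_n(Y)-T_n(Z)|>B(m)\,y^{m/2}S_n(Y)\big)\le e^{-y}.\tag{2}$$

Centering by a statistic of smaller order requires further normalizers. Put

$$V_k=\Big(\sum_{|J|=k}\Big(\sum_{I\supset J}Y_I\Big)^2\Big)^{1/2},\qquad k=1,\dots,m,$$

where $I$ runs over the $m$-subsets of $[n]$. Thus $V_m=S_n$.

**Theorem 3.** *Under the conditions of Theorem 2, for each $0\le l<m$ there is a kernel $Z$ of order $l$, depending only on $Y$, $l$, $n$, $y$ and the law of $X_1$, such that*

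$$P\Big(|T_n(Y)-T_n(Z)|>B(m)\sum_{k=l+1}^my^{k/2}V_k\Big)\le e^{-y}.\tag{3}$$

**Remark.** By Theorem 1, for $m\ge2$ one cannot take $Z=0$ in (2), even for degenerate $Y$ and with a constant depending on $Y$. Three other features of (2) and (3) are also necessary.

1) *The power $y^{m/2}$.* Let the $X_i$ be random signs and $Y=x_1\cdots x_m$. For any $Z$ of order $m-1$, the difference $T_n(Y)-T_n(Z)$ is a polynomial of degree $m$ in $v=n^{-1/2}\sum X_i$ with leading coefficient $n^{m/2}/m!$. Cut $[0,\sqrt y]$ into $m+1$ equal intervals. The interior of one of them contains no real part of a root. On its middle third the polynomial has modulus at least $cy^{m/2}S_n$. For large $y$, and then large $n$, $v$ falls there with probability greater than $e^{-y}$.

2) *The dependence of $Z$ on $y$.* Let $m=1$, and let $Y$ be the indicator of a set of probability $\lambda/n$, with $n$ large. Then $P(T_n=S_n=0)>e^{-2\lambda}$, so $y=2\lambda$ forces $Z=0$. Since $T_n=S_n^2$, this choice fails for $y=1$ when $\lambda$ is large.

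3) *Each term of (3) when $l=0$.* Fix $k$ and a set $A$ of probability $1/n$. Let $Y=(-1)^{a-1}/\binom{n-k}{m-a}$ when exactly $a$ arguments lie in $A$, $1\le a\le k$, and let $Y=0$ otherwise. If no observation falls in $A$, then $T_n$ and all $V_j$ vanish. If exactly $k$ do, then $T_n=1$. In that case $\sum_{I\supset J}Y_I$ vanishes when $J$ is a nonempty proper subset of these $k$ indices, and is $O(n^{-i})$ when $J$ contains $i\ge1$ other indices. Hence $V_j=O(n^{-1/2})$ for $j\ne k$. Both events have probability bounded away from zero, so $V_k$ cannot be omitted.

The proofs rest on four lemmas. For an integrable kernel $Z$ of order $d$ we use the Hoeffding decomposition

$$T_n(Z)=\sum_{k=0}^dH_k(Z),\qquad H_k(Z)=\binom{n-k}{d-k}T_n(\pi_kZ),\qquad \pi_kZ(x)=\sum_{A\subset[k]}(-1)^{k-|A|}E_{|A|}Z(x_A).$$

**Lemma 1.** *Let $Z$ be an integrable kernel of order $d$, and let $1\le k\le d\le n$, $r\ge p\ge2$.*

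1) *If $n^{d-j}E_j(Z^2)\le a^2$ for $j=0,\dots,d$, then $\|H_k(Z)\|_r\le Cn^{(d-k)/2}a$.*

2) *If $n^{d-k/2}\|E_kZ\|_p\le\beta$, then $P(|H_k(Z)|>u)\le C(\beta/u)^r+Cn^{1-p/2}(\beta/u)^p$ for all $u>0$.*

*Proof.* The Rosenthal inequality [1, Theorem 2] (see also [4]) states that a kernel $W\in G(r)$ of order $k$ satisfies $E|T_n(W)|^r\le C\max_{0\le j\le k}n^{r(k-j)/2+j}E(E_j(W^2))^{r/2}$. By Jensen's inequality, integrating out some of the variables does not increase the norm $\|E(W^2\mid X_1,\dots,X_j)^{1/2}\|_r$. Hence, for $Z\in L^r$,

$$E|n^{-k/2}T_n(\pi_kZ)|^r\le C\max_{0\le j\le k}n^{j(1-r/2)}E(E_j(Z^2))^{r/2}.\tag{4}$$

In case 1) we have $n^jE(n^{d-j}E_j(Z^2))^{r/2}\le a^{r-2}n^dEZ^2\le a^r$, and (4) gives the claim.

In case 2), since $\pi_kZ=\pi_kE_kZ$, we may assume that $d=k$, $\|Z\|_p=1$ and $\beta=n^{k/2}$. Let $Z'(x)=Z(x)$ if $E_{|J|}(Z^2)(x_J)\le n^{|J|}$ for all nonempty $J\subset[k]$, and let $Z'(x)=0$ otherwise. Put $Z''=Z-Z'$. For $Z'$, the $j$-th term in (4) is at most $n^{j(1-p/2)}\le1$.

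For $Z''$, use (4) with exponent $p$. The terms with $j\ge1$ are at most $n^{1-p/2}$. Since $P(Z''\ne0)\le2^kn^{-p/2}$, Hölder's inequality bounds the term $j=0$ by $Cn^{1-p/2}$. Now apply Markov's inequality to both parts. ∎

**Lemma 2.** *Let $f\ge0$ be a bounded kernel of order $j\le d$, and let $\nu\ge d$ be an integer. Suppose that*

$$M=\max_{0\le k\le j}\ \sup_{x\in\mathcal X^k}\nu^{j-k}E_kf(x)>0,$$

*and choose $k,x$ with $\nu^{j-k}E_kf(x)\ge M/2$. Then $P(T_\nu(f(x,\cdot))\ge c_0M)\ge c_0$, where $c_0\in(0,1)$ depends only on $d$.*

*Proof.* The mean of $T_\nu(f(x,\cdot))$ is at least $cM$. In its second moment there are at most $\nu^{2(j-k)-i}$ pairs of index sets with $i$ common elements. Each contributes

$$E\big(E_{k+i}f(x,X_1,\dots,X_i)\big)^2\le M\nu^{k+i-j}E_kf(x).$$

So the second moment is at most $(j+1)M^2$, and the Paley–Zygmund inequality applies. ∎

The next lemma truncates a kernel in a way that can hardly be detected on the event $\{S_n\le s\}$. Multilevel truncations of kernels were used by Klass and Nowicki [9] and by Latała and Zinn [10]. What we need in addition is (7), which measures how much degeneracy survives.

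**Lemma 3.** *Let $Y\in G(p)$ have order $d\ge1$, where $p\ge2$. Let $s>0$, and let $\lambda\ge1$ be an integer with $d(d+2)\lambda\le n$. There is a bounded kernel $Z$ of order $d$ such that, for $k=0,\dots,d$,*

$$P\big(S_n(Y)\le s,\ Y_I\ne Z_I\text{ for some }I\subset[n]\big)\le Ce^{-c\lambda},\tag{5}$$

$$n^{d-k}E_k(Z^2)\le C\lambda^ds^2\quad\text{everywhere},\tag{6}$$

$$n^{d-k}\|E_kZ\|_p\le C\lambda^dn^{(d-k)/p}\|Y\|_p.\tag{7}$$

*Proof.* Put $\nu=\lfloor n/((d+2)\lambda)\rfloor$, $n_k=(d+1-k)\lambda\nu$ and $\theta=(1-c_0)^\lambda$. Then $\nu\ge d$, $n/\nu\le C\lambda$ and $n_k+k\le n$. For a finite list of points, let $S(\cdot)$ be the square root of the sum of $Y^2$ over its $d$-element sublists. This quantity increases with the list.

Call a tuple $x\in\mathcal X^k$, $0\le k\le d$, *bad* if

$$P\big(S(x,X_1,\dots,X_{n_k})\le s\big)\le(d+1-k)\theta.\tag{8}$$

If the empty tuple is bad, take $Z=0$. Otherwise let $b_j$ be the indicator of the bad $j$-tuples that have no bad proper subtuple, and put

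$$Z(x)=Y(x)\prod_{\emptyset\ne J\subset[d]}\big(1-b_{|J|}(x_J)\big).\tag{9}$$

Thus $Z(x)=0$ if $x$ has a bad subtuple, and $Z(x)=Y(x)$ otherwise. A tuple with $|Y(x)|>s$ is bad, so $|Z|\le s$.

We first show that

$$E_kb_j\le2\nu^{k-j}\quad\text{everywhere},\qquad0\le k<j\le d.\tag{10}$$

Suppose not, and apply Lemma 2 to $f=b_j$. Then $M>2$, so the chosen tuple $x$ has length $k<j$. It is not bad, because $E_kb_j(x)>0$. Split $X_1,\dots,X_{\lambda\nu}$ into $\lambda$ blocks of size $\nu$. With probability at least $1-\theta$, some block contains points that extend $x$ to a bad $j$-tuple. At least $n_j$ of the variables in (8) are still unused. So the left side of (8) is at most $\theta+(d+1-j)\theta$. This makes $x$ bad, a contradiction.

By (8) and (10), the probability in (5) is at most $\sum_{j=1}^dn^j(Eb_j)\,d\theta\le C\lambda^d\theta$. This proves (5).

Next apply Lemma 2 to $f=Z^2$, assuming $Z\not\equiv0$. The chosen tuple is not bad, because $E_k(Z^2)(x)>0$. If $c_0M>s^2$, the same $\lambda$ blocks would make the left side of (8) at most $\theta$. Hence $M\le s^2/c_0$, which gives (6).

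Finally, expand the product in (9) as a sum over families $\mathcal J$ of sets $J$, and integrate in $x_{k+1},\dots,x_d$. If $\mathcal J$ leaves some index $i>k$ uncovered, its term vanishes a.s. because $Y$ is degenerate.

Otherwise, choose members of $\mathcal J$ one at a time, each covering a new index greater than $k$, until all these indices are covered. Discard the other factors and integrate in reverse order, using (10). This shows that the integral of $\prod_{J\in\mathcal J}b_{|J|}(x_J)$ is at most $2^d\nu^{k-d}$. By Hölder's inequality,

$$|E_kZ|\le C\nu^{(k-d)(1-1/p)}\big(E_k(|Y|^p)\big)^{1/p}\quad\text{a.s.},$$

and (7) follows. ∎

The last lemma is a version, for Bernoulli subsamples, of Hoeffding's inequality for $U$-statistics [11]. Given $y\ge1$, call a random variable a *weight* if it equals $1+y$ with probability $1/(1+y)$ and $0$ otherwise. A weight has mean $1$ and variance $y$.

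**Lemma 4.** *Let the random elements $W_1,\dots,W_b$ and the weights $\zeta_1,\dots,\zeta_b$ be independent. Let $R\ge0$ be a function of $\zeta$ and of those $W_j$ for which $\zeta_j\ne0$. If $P(R\ge z)\ge\alpha$, then*

$$P(E_\zeta R<\alpha z/2)\le e^{-\alpha y/8}.$$

*Proof.* For $U\subset[b]$, let $p_U$ be the probability that $\zeta$ has support $U$. Let $g_U(W_U)$ be the indicator of $\{R\ge z\}$ for this value of $\zeta$. Put $h=\sum p_Ug_U$, so that $E_\zeta R\ge zh$ and $Eh\ge\alpha$.

Finner's inequality [12] states that $E\prod f_U(W_U)^{w_U}\le\prod(Ef_U)^{w_U}$ whenever $f_U\ge0$, $w_U\ge0$ and $\sum_{U\ni j}w_U=1$ for each $j$. Taking $w_U=(1+y)p_U$ and $f_U=e^{-g_U}$, we get

$$Ee^{-(1+y)h}\le\exp\big(-(1-e^{-1})(1+y)\alpha\big).$$

Since $1-e^{-1}-1/2>1/8$, Markov's inequality gives $P(h<\alpha/2)\le e^{-\alpha y/8}$. ∎

<u>Proof of Theorem 1.</u> We first prove (1). Assume $\|Y\|_p=1$, and allow constants to depend on $Y$ and the law of $X_1$. Since $|T_n|\le n^{m/2}S_n$, only large $n$ matter. Hoeffding's inequality [11] for the kernel $\min(Y^2,1)$ gives $a>0$ with $P(S_n<an^{m/2})\le e^{-cn}$. Together with $ET_n^2\le n^m$, this settles the case $p=2$.

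Let $p>2$, and put

$$\gamma=p/2-1,\qquad\varepsilon=1/(4m),\qquad\Lambda=\lceil\log^2n\rceil.$$

Then $q-p=2m\gamma/(m-1)$. For $s\ge an^{m/2}$ and $t\ge1$, write $u=ts$ and $\tau=un^{-m/2}$. We shall prove that

$$P(|T_n|>u,\ S_n\le s)\le C\tau^{-2q}+Cw(t)\tau^{-p}+Cn^{-mq},\tag{11}$$

where $w=w_n$ does not depend on $s$ and

$$\int_1^\infty w(t)\,t^{q-p-1}\,dt\le C.\tag{12}$$

This is enough. Indeed, $P(S_n>n^{mq})\le n^{-mq}$. Summing (11) over $s=2^ian^{m/2}\le2n^{mq}$, $i\ge1$, gives

$$P(|T_n|>2tS_n)\le Ct^{-2q}+Cw(t)t^{-p}+Cn^{-mq}\log n.$$

Integration against $t^{q-1}$ over $[1,n^{m/2}]$ then yields (1).

Below, *negligible* means of probability $O(n^{-K})$ for every fixed $K$, uniformly in $s$ and $t$. We consider three ranges of $t$.

*(a) $t\le n^\varepsilon$.* Part 2) of Lemma 1, applied to $Y$ with $k=m$ and $r=2q$, gives (11) with $w=n^{-\gamma}$.

*(b) $n^{(l-1)/2+\varepsilon}<t\le n^{l/2+\varepsilon}$, where $1\le l\le m-2$.* Take $Z$ from Lemma 3 with $\lambda=\Lambda$. By (5), we may replace $T_n$ by $\sum_kH_k(Z)$ outside a negligible event.

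For $k>m-l$, (6) and Lemma 1 give $\|H_k(Z)\|_r\le C\Lambda^mn^{-\varepsilon}u$ for every fixed $r$. So the event $|H_k(Z)|>u/(m+1)$ is negligible. For $k\le m-l$, (7) gives

$$n^{m-k/2}\|E_kZ\|_p\le C\Lambda^mn^{m/2-l\gamma/p}=o(n^{m/2}).\tag{13}$$

In particular $H_0(Z)=o(u)$. Part 2) of Lemma 1, applied for $1\le k\le m-l$, now gives (11) with $w=\Lambda^{mp}n^{-(l+1)\gamma}$.

Ranges (a) and (b) contribute $O(1)$ to (12), because $(l/2+\varepsilon)(q-p)<(l+1)\gamma$ for $0\le l\le m-2$.

*(c) $t>n^{(m-2)/2+\varepsilon}$.* Here no logarithmic factor may be lost. Take the same $Z$, and put

$$f=\binom{n-1}{m-1}(E_1Z-EZ),\qquad D_i=\sum_{I\ni i}Y_I,\qquad\delta=\frac1{4q}.$$

As in (b), now with $l=m-1$, we have $H_0(Z)=o(u)$ and $\|H_k(Z)\|_r\le C\Lambda^mn^{-\varepsilon}u$ for $k\ge2$. Moreover, $H_1(Z)=\sum_if(X_i)$, and $nEf^2\le Cn^m$ by (13).

By (6), part 1) of Lemma 1 also applies to each kernel $Z(x,\cdot)$. It gives

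$$\Big\|\sum_{I\ni i}Z_I-f(X_i)-\frac mnH_0(Z)\Big\|_r\le C\Lambda^mn^{-\varepsilon}u.$$

Therefore, outside a negligible event, the event in (11) implies that $|\sum f(X_i)|>u/2$ and $\max_i|f(X_i)-D_i|\le\delta u$.

For independent centered variables $\eta_i$ of total variance $\sigma^2$, the Fuk–Nagaev inequality [13] states that $P(|\sum\eta_i|>v,\ \max|\eta_i|\le v')\le2(e\sigma^2/(vv'))^{v/v'}$. With $v=u/2$ and $v'=2\delta u$, we obtain

$$P(|T_n|>u,\ S_n\le s)\le C\tau^{-2q}+nP(|D_1|>\delta u,\ S_n\le s)+Cn^{-mq}.\tag{14}$$

Since $|D_1|\le n^{(m-1)/2}S_n$, the middle term vanishes for $t\ge n^{(m-1)/2}/\delta$. There we take $w=0$.

For smaller $t$, condition on $X_1=x$. For almost every $x$, the kernel $h=Y(x,\cdot)$ of order $d=m-1$ belongs to $G(p)$. Computed from $X_2,\dots,X_n$, its statistics satisfy $T_{n-1}(h)=D_1$ and $S_{n-1}(h)\le S_n$. Put $\kappa=n^{d/p}\|h\|_p/u$. Let $\lambda\in\{0,\dots,\Lambda\}$ be the largest integer with $C_1\lambda^d\kappa\le\delta/2$, where $C_1$ is the constant in (7).

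If $\lambda\ge1$, apply Lemma 3 to $h$ with this $\lambda$. By (7), the component $H_0$ of the truncated kernel is at most $\delta u/2$ in modulus. By Lemma 1, its other components have $L^r$ norms at most $C\Lambda^mn^{-\varepsilon}u$. Hence, uniformly in $x$,

$$P(|D_1|>\delta u,\ S_n\le s\mid X_1=x)\le Ce^{-c\lambda}+Cn^{-mq-1}.$$

This holds trivially for $\lambda=0$ as well. By the choice of $\lambda$, either $\lambda=\Lambda$ or $\kappa\ge c(\lambda+1)^{-d}$. In both cases the right side is at most $C\kappa^p+Cn^{-mq-1}$.

Since $nE\kappa^p=n^mu^{-p}=n^{-m\gamma}\tau^{-p}$, (14) gives (11) with $w=n^{-m\gamma}$. The contribution of this range to (12) is at most $Cn^{-m\gamma}n^{(m-1)(q-p)/2}=C$. This proves (1).

We now construct the example. For a rapidly increasing sequence $n_j$, choose pairwise disjoint sets $A_j^+,A_j^-,B_j\subset[0,1]$ of measures $\alpha_j,\alpha_j,1/n_j$, where

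$$\alpha_j=2^{-j}n_j^{-p/2-(m-1)(p-1)}=2^{-j}n_j^{-1-q(m-1)/2}.$$

Put $f_j=1_{A_j^+}-1_{A_j^-}$, $h_j=1-n_j1_{B_j}$ and

$$Y^{(j)}(x)=\sqrt{n_j}\,\sum_{i=1}^mf_j(x_i)\prod_{k\ne i}h_j(x_k),\qquad Y=\sum_jY^{(j)}.$$

At each point at most $m$ terms of the series are nonzero. Each $Y^{(j)}$ is bounded and degenerate, and $E|Y^{(j)}|^p\le C2^{-j}$. Thus $Y\in G(p)$. We take $n_j$ so large that $2^j$ and the supremum of $|Y'|$, where $Y'=\sum_{i<j}Y^{(i)}$, are at most $\log n_j$.

Let $n=n_j$. Consider the event that

- one observation lies in $A_j^+$;
- the other $n-1$ avoid $B_j$ and all $A_i^\pm$ with $i\ge j$;
- these $n-1$ observations satisfy $|T_{n-1}(Y')|\le n^{m/2}\log^2n$.

The avoided set has measure at most $2/n$, and $ET_{n-1}(Y')^2\le n^m\log^2n$. So for large $j$ the event has probability at least

$$cn\alpha_j\ge cn^{-q(m-1)/2}/\log n.$$

On this event, $(Y-Y')_I$ equals $\sqrt n$ if $I$ contains the distinguished index, and $0$ otherwise. Hence

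$$T_n\ge\sqrt n\binom{n-1}{m-1}-n^{m-1}\log n-n^{m/2}\log^2n\ge cn^{m-1/2},\qquad S_n\le n^{m/2}(1+\log n).$$

So $T_n/S_n\ge cn^{(m-1)/2}/\log n$ there, and every moment of order greater than $q$ is unbounded. ∎

<u>Proof of Theorem 2.</u> Fix $n$ and $y$. By a *polynomial of degree* $d$ we mean a sequence $F=(F_0,\dots,F_d)$, where $F_k$ is a kernel of order $k$. We call $F_d$ its top kernel, and pad shorter sequences with zeros when adding them. Put

$$F(\xi)=\sum_{I\subset[n],\,|I|\le d}F_{|I|}(X_I)\,\xi_I,\qquad V_k(F)^2=\sum_{|J|=k}\Big(\sum_{I\supset J}F_{|I|}(X_I)\Big)^2,$$

where $\xi_I=\prod_{i\in I}\xi_i$. Let $\xi_1,\dots,\xi_n$ be independent weights, independent of the sample. Expanding around $\xi=(1,\dots,1)$ gives

$$N(F)^2:=E_\xi F(\xi)^2=\sum_{k=0}^dy^kV_k(F)^2.$$

Thus $N$ is a seminorm depending on the sample. Also $V_0(F)=|\sum_kT_n(F_k)|$ and $V_d(F)=S_n(F_d)$.

We prove by induction on $m$ that every kernel $Y$ of order $m$ is the top kernel of a polynomial $F$ with

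$$P\big(N(F)>Cy^{m/2}S_n(Y)\big)\le Ce^{-cy}.\tag{15}$$

This implies the theorem. Indeed, for fixed $n$ the sum $-\sum_{k<m}T_n(F_k)$ equals $T_n(Z)$ for a kernel $Z$ of order $m-1$, and it remains to replace $y$ by a large constant multiple of $y$.

For $m=0$, (15) is trivial. For $n<4m+2$, take $F=(0,\dots,0,Y)$ and use the Cauchy–Schwarz inequality. So let $m\ge1$, $n\ge4m+2$, and put $b=\lfloor n/2\rfloor$.

*Step 1: a random centering.* Let $\omega=(W_j,\zeta_j)_{j\le b}$ consist of copies $W_j$ of $X_1$ and weights $\zeta_j$, independent of each other and of everything else. For an $m$-set $I\subset[n]$ and an injection $\varphi:I\to[b]$, put

$$Q_{I,\varphi}=\sum_{J\subset I}(-1)^{|J|}\,Y(X_{I\setminus J},W_{\varphi(J)})\,\xi_{I\setminus J}\,\zeta_{\varphi(J)}.$$

Let $Q_I$ be the average of $Q_{I,\varphi}$ over all $\varphi$. Then $\sum_IQ_I=F^\omega(\xi)$, where

$$F_k^\omega(x)=(-1)^{m-k}\binom{n-k}{m-k}\binom b{m-k}^{-1}\sum_{J\subset[b],\,|J|=m-k}Y(x,W_J)\,\zeta_J.$$

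In particular $F_m^\omega=Y$. We claim that, for all samples outside an event of probability at most $Ce^{-cy}$,

$$P_\omega\big(N(F^\omega)>Cy^{m/2}S_n\big)\le1/8.\tag{16}$$

Cut $[n]$ into $4m$ nearly equal blocks. Any $m$ blocks contain at most $n/4+m\le b$ indices. So the $m$-subsets of $[n]$ can be partitioned into $K\le\binom{4m}m$ families, each consisting of subsets of one $b$-element set.

Fix one family $\mathcal I$, its $b$-element set $A$, and a $b$-element set $A'\subset[n]\setminus A$. Put

$$R=E_\xi\Big(\sum_{I\in\mathcal I}Q_I\Big)^2.$$

This is a function of $X_A$, of $\zeta$, and of those $W_j$ with $\zeta_j\ne0$. Identify $[b]$ with $A'$, and let $\rho$ be the value of $E_\zeta R$ when $W$ is replaced by $X_{A'}$. We show that

$$\|\rho/S_n^2\|_y\le(5y)^m.\tag{17}$$

By convexity, $\rho$ is at most the average, over bijections $\varphi:A\to A'$, of

$$\rho_\varphi=E_\xi\Big(\sum_{I\in\mathcal I}Q_{I,\varphi}\Big)^2,$$

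where now $W_j=X_j$ and $\zeta_j=\xi_j$ for $j\in A'$. It suffices to prove (17) for each $\rho_\varphi$.

Take independent random signs $\epsilon_i$, $i\in A$, and exchange $X_i$ with $X_{\varphi(i)}$ whenever $\epsilon_i=-1$. This preserves the law of the sample and the value of $S_n$. Exchanging the corresponding weights as well, we see that $\rho_\varphi$ becomes

$$E_\xi\Big(\sum_{I\in\mathcal I}\epsilon_IQ_{I,\varphi}\Big)^2=\sum_{U\subset A\cup A'}y^{|U|}\Big(\sum_{I\in\mathcal I}\epsilon_Ia_{I,U}\Big)^2.$$

Here $a_{I,U}$ is the sum of $(-1)^{|J|}Y_{I^*}$ over those sets $I^*=(I\setminus J)\cup\varphi(J)$, $J\subset I$, that contain $U$. There are at most $2^{m-|U|}$ such sets, and $I^*$ determines $I$.

All sets $I$ with $a_{I,U}\ne0$ contain the same $|U|$ indices. Up to a common sign, the inner sum is therefore a Rademacher chaos of order $m-|U|$. Bonami's inequality [3] states that $\|\cdot\|_r\le(r-1)^{k/2}\|\cdot\|_2$ for a chaos of order $k$ and $r\ge2$. Using it with $r=2y$, we bound the $L^y$ norm of the last display with respect to the signs by

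$$\sum_Uy^{|U|}(4y)^{m-|U|}\sum_{I^*\supset U}Y_{I^*}^2\le(5y)^mS_n^2.$$

This proves (17). In particular, $P(\rho>e(5y)^mS_n^2)\le e^{-y}$.

Now let $\alpha=1/(8K)$ and $z(X_A)=\inf\{z:P_\omega(R>z)\le\alpha\}$, so that $P_\omega(R>z)\le\alpha\le P_\omega(R\ge z)$. Given $X_A$, the vector $X_{A'}$ has the same law as $W$. By Lemma 4,

$$z(X_A)\le2\rho/\alpha\le Cy^mS_n^2$$

outside an event of probability $e^{-\alpha y/8}+e^{-y}$. Since $N(F^\omega)$ is at most the sum of $R^{1/2}$ over the $K$ families, (16) follows.

*Step 2: removing the randomness.* We use the median of independent trials, as in [14], one order at a time. Take $M=\lceil y\rceil$ independent copies of $\omega$. For a sample satisfying (16), Hoeffding's inequality shows that the event in (16) occurs for more than $M/4$ copies with probability at most $e^{-M/32}$.

By Fubini's theorem we can fix the values of the copies. We obtain nonrandom polynomials $F^1,\dots,F^M$ with top kernel $Y$ and the following property.

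(∗) *Outside an event of probability at most $Ce^{-cy}$, at least $3M/4$ indices $j$ satisfy $N(F^j)\le Cy^{m/2}S_n(Y)$.*

Call these indices *good*. Which indices are good depends on the sample.

Suppose that (∗) holds and that, for some $d<m$, the polynomials have the same kernels in all orders above $d$. This is initially true for $d=m-1$. We make the kernels of order $d$ agree as well.

Let $\mu$ be the pointwise median of $F_d^1,\dots,F_d^M$, that is, the $\lceil M/2\rceil$-th smallest value. It is a kernel of order $d$. At each point and for each $j$, at least $M/2$ indices $i$ satisfy $|F_d^j-F_d^i|\ge|F_d^j-\mu|$. Outside the exceptional event in (∗), at least $M/4$ of them are good. Therefore

$$S_n(F_d^j-\mu)^2\le\frac4M\sum_{i\text{ good}}S_n(F_d^j-F_d^i)^2.$$

The difference $F^j-F^i$ has degree $d$, so $y^{d/2}S_n(F_d^j-F_d^i)\le N(F^j-F^i)$. For good $j$ it follows that

$$y^{d/2}S_n(F_d^j-\mu)\le Cy^{m/2}S_n(Y).$$

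By the induction hypothesis, there are nonrandom polynomials $G^j$ of degree $d$, with top kernels $F_d^j-\mu$, such that

$$N(G^j)\le Cy^{d/2}S_n(F_d^j-\mu)\quad\text{for all }j$$

outside an event of probability at most $MCe^{-cy}$. The factor $M\le2y$ is absorbed by changing $c$ and $C$. Hence the polynomials $F^j-G^j$ again satisfy (∗). Their kernels above order $d$ are unchanged, and their kernels of order $d$ all equal $\mu$.

After this has been done for $d=m-1,\dots,0$, all $M$ polynomials coincide, and (∗) becomes (15). ∎

<u>Proof of Theorem 3.</u> Put $P^m=(0,\dots,0,Y)$, so that $V_k(P^m)=V_k$. Given a polynomial $P^d$ of degree $d$, let $G^d$ be the polynomial provided by (15) for its top kernel. Then $P^{d-1}=P^d-G^d$ has degree $d-1$. Outside an event of probability at most $Ce^{-cy}$, we have for all $d$

$$N(G^d)\le Cy^{d/2}V_d(P^d)\le Cy^{d/2}V_d+CN(P^m-P^d).$$

Descending induction gives $N(P^m-P^l)\le C\sum_{k>l}y^{k/2}V_k$. Write $\sum_{k\le l}T_n(P_k^l)$ as $T_n(Z)$ with $Z$ of order $l$. Then $|T_n(Y)-T_n(Z)|\le N(P^m-P^l)$, and replacing $y$ by a constant multiple of $y$ gives (3). ∎

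## SELF-NORMALIZED KHINTCHINE INEQUALITIES FOR SYMMETRIC STATISTICS

Let $T_n$ be a symmetric statistic of order $m$ in independent identically distributed observations, and let $S_n^2$ be the sum of the squares of its terms. For $m\ge2$ and a completely degenerate kernel with a finite moment of order $p\ge2$, we prove that $T_n/S_n$ is bounded in $L^q$ for $q=p+m(p-2)/(m-1)$. No larger exponent serves all such kernels. For an arbitrary measurable symmetric kernel and $y\ge1$, we prove that, with probability at least $1-e^{-y}$, $T_n$ lies within $B(m)y^{m/2}S_n$ of a symmetric statistic of order $m-1$. The kernel of that statistic depends on the original kernel, on $n$ and $y$, and on the law of the observations.
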